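\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{One Inequality, Summed Twice:\\
A Short Proof of the Global Rate of Cubic SESOP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Tupitsa's
\emph{CaCuTe Meets SESOP}: on convex functions with Lipschitz Hessian,
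cubic SESOP converges at the rate $O(\sqrt{\log K}/K^2)$ with three
Hessian--vector products per iteration. The proof sums one inequality
twice, first from the start of the run and then from the last iteration
at which the weighted gap was below a fixed threshold. It needs no
doubling windows and no recursion between scales. Under the same
assumptions, it lowers the explicit constant from $2048$ to $43$ and
confines the logarithm to a cross term.

The same inequality also yields the global $O(K^{-2})$ rate and the
accelerated local rate of the restarted methods, including CaCuSESOP.
\end{abstract}

\section{Introduction}

We revisit the convergence theory of cubic SESOP \cite{tupitsa2026}.
An iteration of this method minimizes a cubic Taylor model over at most
three directions, at the price of one gradient and at most three
Hessian--vector products (HVPs).

\subsection{Motivation}

Exact sequential subspace optimization (SESOP) has a very short
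analysis, because each new gradient is orthogonal to the last search
space. A cubic step gives this orthogonality only up to an error. The
weighted errors add up to a harmonic series, so the classical argument
yields $O(\log K/K^2)$. The main result of \cite{tupitsa2026},
Theorem~3.4 there, replaces $\log K$ by $\sqrt{\log K}$. Its proof cuts
the run into windows on which the weights double, estimates the boundary
and interior terms of each window, and derives a contraction between
consecutive windows.

This construction can be avoided. Let $E_k$ be the objective gap
multiplied by the squared SESOP weight $\omega_k^2$. We show that, up to
a telescoping term, $E_k-E_{k-1}$ is at most $(B-E_k)/\omega_k$ for a
constant $B$. Errors therefore accumulate only while $E_k\le B$, and at
those iterations the gap is already as small as we want. If we start
summing after the last such iteration, no error terms remain.

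\subsection{Related work}

Table~\ref{tab:proofs} sets our argument beside the original one, which
is the only earlier proof of the theorem that we know.

\begin{table}[htbp]
\centering\small
\caption{The two routes from the one-step estimates to the global rate.}
\label{tab:proofs}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
& \cite[Lemmas 3.1--3.3, Theorem 3.4]{tupitsa2026}
& Section~\ref{sec:baseline}\\
\midrule
Basic estimate & interval bound with reserved decrease
 & one-step drift inequality\\
Preliminary bounds & aggregate, initial gap, $\log K/K^2$ rate
 & aggregate\\
Division of the run & doubling windows & one index\\
Last step & contraction, induction, interpolation
 & drop a nonnegative sum\\
Explicit constant & $2048$ & $43$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Cubic SESOP.}
All algorithms below are Tupitsa's \cite{tupitsa2026}; the gradient trial
in CaCuSESOP comes from \cite{tupitsa2025}. We also take three ideas from
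the analysis in \cite{tupitsa2026}: bounding the orthogonality error by
the preceding decrease, splitting that bound by Young's inequality, and
showing that the gradient aggregate has norm $O(\sqrt{\log K})$.
Everything we need from that paper is proved again here.

\paragraph{SESOP and cubic regularization.}
The weights and the two orthogonality relations go back to Nemirovski
\cite{nemirovski1982} and to Narkiss and Zibulevsky \cite{narkiss2005}.
The Taylor bounds and the cubic decrease estimate are those of Nesterov
and Polyak \cite{nesterovpolyak2006}. Kuruzov and Stonyakin
\cite{kuruzov2024} treat SESOP with inexact gradients and subproblems.
Kuruzov, Dorofeev, and Gasnikov \cite{kuruzov2026} study which subspace
methods accelerate on strongly convex functions.

\paragraph{Standard devices.}
Summing a recursion from its last visit below a threshold is an old
argument, familiar from Lindley's recursion for queues
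\cite{lindley1952}. Bounding a norm by solving a quadratic inequality is
common in the analysis of inexact accelerated methods
\cite{schmidt2011}. Restarts driven by observed progress appear in
\cite{fercoqqu,alamo}. Our contribution is the drift inequality
\eqref{eq:drift} and its use with the first of these devices.

\subsection{Contributions and organization}

\begin{itemize}
\item \textbf{A short proof of the main theorem.}
Theorem~\ref{thm:main} contains \cite[Theorem~3.4]{tupitsa2026}, for the
same algorithm and under the same assumptions, with a smaller bound.
\item \textbf{The restart rates from the same inequality.}
Theorem~\ref{thm:restarts} recovers the global rates and the accelerated
local root rate of
\cite[Theorems~4.2 and~4.5, Corollary~5.2]{tupitsa2026} for exact model
solves. The constant $116$ in the local exponent becomes $72$.
\end{itemize}

Sections~\ref{sec:method} and~\ref{sec:baseline} contain the whole proof
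of the main theorem. Section~\ref{sec:restarts} is a supplement on the
restarted methods and is not used in that proof.

\section{The method and its one-step estimates}
\label{sec:method}

This section fixes the setting, recalls the algorithm, and bounds the
gradient and the orthogonality error by the decrease of the objective.

\subsection{Notation and assumptions}

Norms are Euclidean or spectral, and $\Pi_S$ is the orthogonal projector
onto a subspace $S$. The following hypotheses, which are
\cite[Assumptions~2.1--2.3]{tupitsa2026}, hold throughout.

\begin{assumption}\label{ass:main}
The function $f:\R^d\to\R$ is convex and $C^2$. The set
$\cC_0=\{x:f(x)\le f(x^0)\}$ is bounded. For some $H>0$,
\[
 \|\nabla^2f(x)-\nabla^2f(y)\|\le2H\|x-y\|\qquad(x,y\in\cC_0).
\]
\end{assumption}

Thus $\cC_0$ is compact and convex. Fix a minimizer $x^\star\in\cC_0$,
and put $f_\star=f(x^\star)$, $R=\|x^0-x^\star\|$, and
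\[
 L_0=\max_{x\in\cC_0}\|\nabla^2f(x)\|,\qquad
 D_0=\max_{x\in\cC_0}\|x-x^\star\|,\qquad
 \cL=L_0+\sqrt{2HL_0D_0}.
\]
The cubic model at $x$ is
\[
 m_x(s)=\nabla f(x)^Ts+\tfrac12s^T\nabla^2f(x)s+\tfrac H3\|s\|^3.
\]
For $x,x+s\in\cC_0$, integration of the Hessian along segments gives
$\|\nabla f(x)\|\le L_0D_0$ and the usual Taylor bounds
\cite[Lemma~1]{nesterovpolyak2006}
\begin{equation}\label{eq:taylor}
 f(x+s)\le f(x)+m_x(s),\qquad
 \|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le H\|s\|^2.
\end{equation}

\subsection{Cubic SESOP with a fixed coefficient}

Write $g^k=\nabla f(x^k)$. The main theorem concerns
Algorithm~\ref{alg:cubic} with $t=1$; larger initial weights occur only
in restarts.

\begin{algorithm}[H]
\caption{Cubic SESOP \cite{tupitsa2026}}\label{alg:cubic}
\begin{algorithmic}[1]
\Require Point $x^0$, coefficient $H$, initial weight $t\ge1$
\State $\omega_0\gets t$,\quad $e^0\gets0$,\quad $h^0\gets g^0$,\quad
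 $z^0\gets\omega_0h^0$
\For{$k=0,1,\ldots$}
 \State $\cS^k\gets\Span\{g^k,\,x^k-x^0,\,z^k\}$
 \State $s^k\gets\argmin_{s\in\cS^k}m_{x^k}(s)$,\quad
  $x^{k+1}\gets x^k+s^k$
 \State $\cV^{k+1}\gets\Span\{x^{k+1}-x^0,\,z^k\}$
 \State $e^{k+1}\gets\Pi_{\cV^{k+1}}g^{k+1}$,\quad
  $h^{k+1}\gets g^{k+1}-e^{k+1}$
 \State $\omega_{k+1}\gets(1+\sqrt{1+4\omega_k^2})/2$,\quad
  $z^{k+1}\gets z^k+\omega_{k+1}h^{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

One HVP per basis vector of $\cS^k$ determines the restricted model.
An iteration therefore costs at most three HVPs and one gradient, and it
uses no function values. If $g^k=0$, then $s^k=0$ and the iterates stay
at a minimizer, so termination needs no separate treatment.

Set $z^{-1}=0$ and $\omega_{-1}=\sqrt{t^2-t}$. The definitions give, for
all $k\ge0$,
\begin{gather}
 \omega_k^2-\omega_{k-1}^2=\omega_k,\qquad \omega_k\ge t+k/2,
 \label{eq:weights}\\
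 h^k\perp x^k-x^0,\qquad h^k\perp z^{k-1},\qquad\|h^k\|\le\|g^k\|.
 \label{eq:orth}
\end{gather}

\subsection{The one-step estimates}

The next lemma is all we need to know about the cubic step. It condenses
\cite[Lemmas~2.5--2.7]{tupitsa2026}, with $2\cL$ in place of $3\cL$.

\begin{lemma}[One cubic step]\label{lem:step}
Algorithm~\ref{alg:cubic} is well defined and its iterates lie in
$\cC_0$. The decreases $d_k=f(x^k)-f(x^{k+1})$ are nonnegative and
satisfy, with $M=18H$,
\begin{equation}\label{eq:step}
 \|g^k\|^2\le2\cL d_k,\qquad \|e^{k+1}\|^3\le Md_k^2.
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $x=x^k\in\cC_0$, and write $g=g^k$, $m=m_x$.
The model is strictly convex and coercive, so it has a unique minimizer
$s$ on $\cS^k$, and $\nabla m(s)\perp\cS^k$. If $g=0$, then
$s=e^{k+1}=0$ and we are done. Otherwise $\cL>0$ and
$H\|g\|\le HL_0D_0\le\cL(\cL-L_0)$. Comparison with a gradient step and
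the identity $\nabla m(s)^Ts=0$ give, respectively,
\begin{equation}\label{eq:model}
\begin{aligned}
 m(s)&\le m(-g/\cL)\le-\frac{\|g\|^2}{\cL}
   +\frac{\|g\|^2}{2\cL^2}\Bigl(L_0+\frac{2H\|g\|}{3\cL}\Bigr)
   \le-\frac{\|g\|^2}{2\cL},\\
 m(s)&=-\tfrac12s^T\nabla^2f(x)s-\tfrac23H\|s\|^3
   \le-\tfrac23H\|s\|^3.
\end{aligned}
\end{equation}

Let $\tau$ be the largest number in $[0,1]$ with $x+\tau s\in\cC_0$.
It is positive because $g^Ts\le m(s)<0$. By \eqref{eq:taylor} and the
convexity of $m$, we have $f(x+\tau s)\le f(x)+\tau m(s)<f(x^0)$, so
continuity forces $\tau=1$. Hence $x^{k+1}\in\cC_0$ and $d_k\ge-m(s)$,
which proves the first bound.

Finally, $\nabla m(s)\perp\cV^{k+1}$ because $\cV^{k+1}\subseteq\cS^k$.
So \eqref{eq:taylor} gives
$\|e^{k+1}\|\le\|g^{k+1}-\nabla m(s)\|\le2H\|s\|^2$. Cube this and use
$H\|s\|^3\le\frac32d_k$.
\end{proof}

\section{Convergence of the baseline method}
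\label{sec:baseline}

We first derive the drift inequality and then sum it to obtain the rate.
Define
\[
 \Delta_k=f(x^k)-f_\star,\qquad E_k=\omega_k^2\Delta_k,\qquad
 B=\tfrac{32}3MD_0^3,
\]
with $\Delta_{-1}=\Delta_0$ and $d_{-1}=0$. In particular,
$E_{-1}=(t^2-t)\Delta_0$, which is zero for $t=1$.

\subsection{The drift inequality}

Apart from a telescoping term, the weighted gap cannot rise to a value
above $B$.

\begin{lemma}[Drift of the weighted gap]\label{lem:drift}
For every $k\ge0$,
\begin{equation}\label{eq:drift}
 \boxed{\;E_k-E_{k-1}+\frac{E_k-B}{\omega_k}
 \le2(x^0-x^\star)^T(z^k-z^{k-1}).\;}
\end{equation}
\end{lemma}

\begin{proof}
Convexity and $h^k\perp x^k-x^0$ give
\begin{equation}\label{eq:convex}
 \Delta_k\le(h^k+e^k)^T(x^k-x^\star)
 \le(x^0-x^\star)^Th^k+D_0\|e^k\|.
\end{equation}
For $k\ge1$ we have $\omega_k\ge3/2$, so
$\omega_{k-1}^2=\omega_k^2-\omega_k\ge\omega_k^2/3$. By \eqref{eq:step}
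and the AM--GM inequality $\frac{27}4a^2b\le(a+b)^3$ for $a,b\ge0$,
\[
 \bigl(2\omega_kD_0\|e^k\|\bigr)^3
 \le\frac34\,\omega_k^3d_{k-1}^2B
 \le\frac{27}4\bigl(\omega_{k-1}^2d_{k-1}\bigr)^2\frac B{\omega_k}
 \le\Bigl(\omega_{k-1}^2d_{k-1}+\frac B{\omega_k}\Bigr)^3.
\]
This also holds for $k=0$, where $e^0=0$ and $d_{-1}=0$. Multiplying
\eqref{eq:convex} by $2\omega_k$ therefore yields
\[
 2\omega_k\Delta_k-\omega_{k-1}^2d_{k-1}-\frac B{\omega_k}
 \le2(x^0-x^\star)^T(z^k-z^{k-1}).
\]
This is \eqref{eq:drift}, because $\omega_k\Delta_k=E_k/\omega_k$ and,
by \eqref{eq:weights},
$\omega_k\Delta_k-\omega_{k-1}^2d_{k-1}=E_k-E_{k-1}$.
\end{proof}

Summing \eqref{eq:drift} gives, for $-1\le\ell\le K$,
\begin{equation}\label{eq:sum}
 E_K+\sum_{k=\ell+1}^K\frac{E_k-B}{\omega_k}
 \le E_\ell+2R\bigl(\|z^K\|+\|z^\ell\|\bigr).
\end{equation}
The aggregate is handled as in exact SESOP. By \eqref{eq:orth},
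$\|z^k\|^2=\|z^{k-1}\|^2+\omega_k^2\|h^k\|^2$, so $\|z^k\|$ is
nondecreasing. With \eqref{eq:step} and summation by parts,
\begin{equation}\label{eq:aggregate}
 \|z^K\|^2\le2\cL P_K,\qquad
 P_K:=\sum_{k=0}^K\omega_k^2d_k
 =E_{-1}+\sum_{k=0}^K\frac{E_k}{\omega_k}-\omega_K^2\Delta_{K+1}.
\end{equation}

\subsection{Main result: the global rate from two summations}

Two choices of $\ell$ in \eqref{eq:sum} now prove the theorem.

\begin{theorem}[Global rate with three HVPs]\label{thm:main}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:cubic} with $t=1$ is
well defined, is monotone, and stays in $\cC_0$. With $A=16\cL R^2$ and
$B=192HD_0^3$, it satisfies, for every $K\ge0$,
\begin{equation}\label{eq:rate}
 f(x^K)-f_\star\le
 \frac{4\bigl(A+B+2\sqrt{AB\log(K+2)}\bigr)}{(K+2)^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:original}
 f(x^K)-f_\star\le
 43\Bigl[3\cL\|x^0-x^\star\|^2+\tfrac{512}3HD_0^3\Bigr]
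 \frac{\sqrt{1+\log(K+1)}}{(K+1)^2},
\end{equation}
and the bracket is at most $174(L_0D_0^2+HD_0^3)$.
\end{theorem}

\begin{proof}
The first assertions are in Lemma~\ref{lem:step}. Fix $K$, put
$Z=\|z^K\|$, and recall that $E_{-1}=0$.

\emph{First summation.} By \eqref{eq:weights},
$\sum_{k=0}^K1/\omega_k\le2\log(K+2)$. Hence \eqref{eq:aggregate} and
\eqref{eq:sum} with $\ell=-1$ give
\[
 Z^2\le2\cL\sum_{k=0}^K\frac{E_k}{\omega_k}
 \le4\cL RZ+4\cL B\log(K+2).
\]
It follows that $Z\le4\cL R+2\sqrt{\cL B\log(K+2)}$.

\emph{Second summation.} Let $\ell$ be the last index in
$\{-1,\ldots,K\}$ with $E_\ell\le B$; it exists because $E_{-1}=0$.
The sum in \eqref{eq:sum} is then nonnegative, and $\|z^\ell\|\le Z$.
Therefore
\[
 E_K\le B+4RZ\le A+B+2\sqrt{AB\log(K+2)}.
\]
Since $\omega_K\ge(K+2)/2$, this proves \eqref{eq:rate}.

As $2\sqrt{AB}\le A+B$, the numerator in \eqref{eq:rate} is at most
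$8(A+B)\sqrt{1+\log(K+1)}$. Now $8(A+B)=128\cL R^2+1536HD_0^3$ gives
\eqref{eq:original}. The last claim follows from
$\cL R^2\le\cL D_0^2\le\frac32L_0D_0^2+HD_0^3$.
\end{proof}

The bound of \cite[Theorem~3.4]{tupitsa2026} is \eqref{eq:original} with
$2048$ in place of $43$. The form \eqref{eq:rate} says more: the bound
is of order $(A+B)/K^2$ as long as $\log(K+2)\le A/B+B/A$.

\section{Beyond the baseline: backtracking and restarts}
\label{sec:restarts}

Inequalities \eqref{eq:sum} and \eqref{eq:aggregate} depend on the step
only through monotonicity and \eqref{eq:step}. We check these properties
for the other step rules of \cite{tupitsa2026} and then treat restarts.
The global bounds follow the epoch induction of that paper. Our local
argument is shorter because it examines a single stage of the run.

\subsection{The other step rules}

\emph{Backtracking} replaces $H$ in the model by a trial value
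$\widehat H$. It starts from half the last accepted value and doubles
until the step satisfies \eqref{eq:taylor} with $\widehat H$ for $H$.
As in \cite{tupitsa2026}, the value used to initialize the run lies in
$(0,2H]$, and accepted values are kept across restarts.

\emph{CaCuSESOP} adds the previous step and $\nabla^2f(x^k)g^k$ to
$\cS^k$. It first backtracks with the model $m$ restricted to
$\Span\{g^k\}$, and keeps the resulting step $s$ if
$\|\Pi_{\cS^k}\nabla m(s)\|\le\widehat H\|s\|^2$. Otherwise it continues
backtracking from the same $\widehat H$ on all of $\cS^k$.

In the proof of Lemma~\ref{lem:step}, both \eqref{eq:model} and the
inclusion $x+s\in\cC_0$ hold for the minimizer over any subspace
containing $g$. Every $\widehat H\ge H$ satisfies
Assumption~\ref{ass:main}, so such a trial passes \eqref{eq:taylor}.
Backtracking therefore ends with $\widehat H\le2H$. For an accepted
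step, the tests give $d_k\ge-m(s)$ and
$\|e^{k+1}\|\le c\widehat H\|s\|^2$, where $c=2$ for backtracking and
$c=3$ for CaCuSESOP. Using \eqref{eq:model} with $\widehat H$ for $H$,
we obtain monotonicity and \eqref{eq:step} with
\[
 \cL=L_0+\sqrt{4HL_0D_0},\qquad M=\tfrac92c^3H.
\]
From now on, $\cL$ and $M$ are the constants of whichever of the three
step rules is used.

\subsection{The effect of one epoch}

An \emph{epoch of weight $t$} from $y\in\cC_0$ consists of $4t+1$ steps
of the method, started at $y$ with the integer initial weight $t$.
Write $\Delta(y)=f(y)-f_\star$ and
\[
 G=\cL D_0^2+18MD_0^3.
\]
Assumption~\ref{ass:main} also holds with $y$ in place of $x^0$. Let
$\cL(y)$, $D(y)$, and $G(y)$ be the resulting values of $\cL$, $D_0$,
and $G$, so that $G(y)\le G$.

\begin{lemma}[One epoch]\label{lem:epoch}
If an epoch of weight $t$ leads from $y$ to $y^+$, with decrease
$\delta=f(y)-f(y^+)$, then
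\[
 9t^2\Delta(y^+)\le(t^2-t)\Delta(y)+G(y),\qquad
 \Delta(y)^2\le2G(y)\,\delta.
\]
\end{lemma}

\begin{proof}
We may take $y=x^0$. Let $K=4t$. In \eqref{eq:sum} with $\ell=-1$, use
$E_K\ge\omega_K^2\Delta_{K+1}$, the identity in \eqref{eq:aggregate},
and $2R\|z^K\|\le2R\sqrt{2\cL P_K}\le2\cL R^2+P_K$. The terms $P_K$
cancel, leaving
\[
 \omega_K^2\Delta_{K+1}\le E_{-1}+\cL R^2
   +\frac B2\sum_{k=0}^K\frac1{\omega_k}.
\]
By \eqref{eq:weights}, $\omega_K\ge3t$ and the sum is at most
$1+2\log3<3.2$. This gives the first bound. For the second, convexity
and \eqref{eq:step} give
$\Delta_0^2\le D_0^2\|g^0\|^2\le2\cL D_0^2d_0\le2G\delta$.
\end{proof}

\subsection{The global and accelerated local rates}

The \emph{deterministic schedule} runs epochs of weights $1,2,4,\ldots$
in succession. The \emph{controlled schedule} runs phases with budgets
$T=1,2,4,\ldots$. A phase consists of $T$ steps of a fresh deterministic
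schedule followed by a \emph{tuned stage} of $T$ steps. The tuned stage
starts with epochs of weight $t=1$. It doubles $t$ whenever, of two
consecutive complete epochs of equal weight, the second decreases $f$ by
more than half as much as the first. An epoch is cut short when the
budget of its stage runs out. Below, $K$ counts all accepted steps.

\begin{theorem}[Rates with restarts]\label{thm:restarts}
Under Assumption~\ref{ass:main}, use any of the three step rules. For
all $K\ge0$, the deterministic schedule satisfies
$\Delta(x^K)\le81G/(K+1)^2$, and the controlled schedule satisfies
$\Delta(x^K)\le5184G/(K+1)^2$. If $\nabla^2f(x^\star)$ is positive
definite with condition number $\kappa$, then the controlled schedule
also satisfies $x^K\to x^\star$ and
\[
 \limsup_{K\to\infty}\Delta(x^K)^{1/K}
 \le\exp\Bigl(-\frac{\log2}{72\sqrt\kappa}\Bigr).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the global bounds.}
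We have $\Delta(x^0)\le L_0D_0^2\le G$. By Lemma~\ref{lem:epoch}, an
epoch of weight $t$ that starts with gap at most $G/t^2$ ends with gap
at most $2G/(9t^2)\le G/(2t)^2$. So the gap is at most $G/t^2$
throughout the deterministic epoch of weight $t=2^j$. That epoch is
over after $8t+j-3\le9t$ steps in total, which proves the first bound.

In the controlled schedule, the phase of budget $T$ ends at step $4T-2$.
For $K\ge2$, the last phase completed by step $K$ thus has
$T\ge(K+1)/8$. The first bound, applied to its deterministic stage, and
monotonicity give the second bound. For $K\le1$, use
$\Delta(x^K)\le G$.

\emph{Step 2: epochs near the minimizer.}
Let $\mu>0$ and $\kappa\mu$ be the extreme eigenvalues of
$\nabla^2f(x^\star)$. The minimizer is strict, hence unique by
convexity. By compactness, $D(y)\to0$ as $\Delta(y)\to0$, and in
particular $x^K\to x^\star$. In the same limit $\cL(y)\to\kappa\mu$, and
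Taylor's formula at $x^\star$ gives $D(y)^2\le(2/\mu+o(1))\Delta(y)$.
Hence $G(y)\le(2\kappa+1)\Delta(y)$ once $\Delta(y)$ is small. For all
late complete epochs, Lemma~\ref{lem:epoch} then yields
\begin{equation}\label{eq:local}
 \Delta(y)\le6\kappa\delta,\qquad\text{and}\qquad
 \Delta(y^+)\le\tfrac13\Delta(y)\quad\text{if }t\ge\sqrt\kappa.
\end{equation}

\emph{Step 3: one tuned stage.}
Consider a late tuned stage of budget $T$. The second inequality in
\eqref{eq:local} says that $\Delta(y^+)\le\delta/2$, so the next
decrease is at most $\delta/2$. A weight $t\ge\sqrt\kappa$ is therefore
never doubled. Consequently $t<2\sqrt\kappa$ throughout, there are at
most $r=\log_2(2\sqrt\kappa)$ doublings, and the stage contains
$n\ge T/(9\sqrt\kappa)-1$ complete epochs.

Let their decreases be $\delta_1,\ldots,\delta_n$. By the doubling rule,
$\delta_{i+1}\le\delta_i/2$ with at most two exceptions per doubling.
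Even at an exception, $\delta_{i+1}\le6\kappa\delta_i$, by the first
inequality in \eqref{eq:local} and monotonicity. The stage therefore
ends with gap at most
\[
 6\kappa\delta_n\le6\kappa(12\kappa)^{2r}2^{1-n}\Delta(x^0)
 \le C\,2^{-T/(9\sqrt\kappa)},
\]
where $C$ does not depend on $T$. Apply this to the last phase completed
by step $K$, for which $T\ge K/8$, and take $K$th roots.
\end{proof}

For the three step rules, $18M$ equals $324H$, $648H$, and $2187H$. The
corresponding bounds in \cite{tupitsa2026} have $\frac{1024}3H$,
$\frac{2048}3H$, and $2304H$, with $\frac32\cL$ in place of $\cL$, so
they follow from Theorem~\ref{thm:restarts}.

\section{Conclusion}

The global rate of cubic SESOP follows from the drift inequality
\eqref{eq:drift}. Summed from the start, it bounds the aggregate by
$O(\sqrt{\log K})$. Summed from the last index with $E_\ell\le B$, it
bounds the weighted gap by $B+4R\|z^K\|$. Summed over an epoch, it gives
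the restart rates. We do not decide whether the factor $\sqrt{\log K}$
is necessary without restarts. The other results of
\cite{tupitsa2026}, such as the oracle lower bound, the explicit entry
times, and the inexact model solves, are separate statements that we
have not revisited.

\end{document}
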